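\documentclass[a4paper,11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\REC}{\mathrm{REC}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Anonymity and computability of simple games: Breaking ties that no finite game can break}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumabe and Mihara tabulated which of sixty-four classes of simple games are nonempty. We redo their table for the games invariant under a finitely generated group of recursive permutations of the players. The orbits are assumed finite, which holds exactly when some invariant computable game has no dummies. Five tables are possible, and each arises from two commuting permutations. In one of them, an infinite computable game is invariant, monotonic, proper, and strong, although no finite game is. In another, only noncomputable games are, so that computability ceases to be independent of the conventional axioms. Neither table arises from a single permutation with finite cycles. More generally, a finitely generated, virtually nilpotent group has an action yielding the first of these two tables if and only if it is not virtually cyclic.

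\medskip
\noindent\emph{Journal of Economic Literature} Classifications: C71, C69, D71.
\end{abstract}

\section{Introduction}

When an even number of voters split equally between two alternatives, the tie cannot be broken without violating anonymity or neutrality in the sense of \citet{may}. \citet{isbell} asked how much anonymity can be saved. A neutral rule that never ties is a simple game that is \emph{self-dual} (proper and strong): exactly one of each coalition and its complement wins. Isbell's criterion says that a group of permutations of finitely many players preserves such a game if and only if none of its elements has all cycles of even length.\footnote{An equivalent condition is that the group has no fixed-point-free element of $2$-power order. The criterion is usually stated for transitive groups; see \citet{cfk}.}

In this paper, we add anonymity under a group to the list of axioms investigated by \citet{km11}. Those authors take countably many players and sort games into sixteen types according to monotonicity, properness, strongness, and nonweakness. They determine which types contain finite games (games with a finite carrier), infinite computable games, and noncomputable games. From the resulting table they draw two conclusions:
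\begin{enumerate}
\item[(A)] A type contains an infinite computable game if and only if it contains an infinite noncomputable one.
\item[(B)] Every nonempty type contains a finite game.
\end{enumerate}
By (B), any combination of the four axioms attained by an infinite computable game is already attained by a finite game. We ask how much equal treatment of the players can be imposed before (A) and (B) fail.

Fix finitely many recursive permutations of the players, and require games to be invariant under the group $G$ that they generate. Some computable game without dummies meets this requirement if and only if every orbit of $G$ is finite (Proposition~\ref{p:orbits}). For those groups we show that \emph{the table takes exactly five forms} (Propositions~\ref{p:table} and~\ref{p:two}); see Table~\ref{tab} in Section~\ref{s:overview}.

The main example is the third form. \emph{There are two commuting recursive permutations, generating a group with finite orbits, that preserve a computable, monotonic, self-dual game without dummies, but preserve no finite self-dual game.} Every finite union of orbits can split in a way that defeats impartial tie-breaking. Nevertheless, an impartial algorithm that polls one orbit after another reaches a decision on every recursive coalition. Thus (B) fails even among computable games. In the fourth form, (A) fails.

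We also give lower bounds on the symmetry that these examples need (Proposition~\ref{p:lower}). For groups with finite orbits, both (A) and (B) survive if the group has one generator, or merely a cyclic subgroup of finite index. This bound is exact among finitely generated, virtually nilpotent groups (Proposition~\ref{p:sharp}). Finally, existence of an invariant \emph{computable} self-dual game is a $\Pi^0_3$-complete condition on the generators (Proposition~\ref{p:hard}), so it cannot be reduced to a search through finite sets of players with Isbell's criterion.

\bigskip

We close the Introduction with the earlier work. \citet{m04} and \citet[Proposition~13]{km08a} show that, trivial cases aside, a computable game cannot be invariant under all permutations that move finitely many players. Proposition~\ref{p:orbits} extends this to every group of recursive permutations without a finite orbit. \citet{km08b} refine the table by the Nakamura number. They again find that whatever an infinite computable game attains, a finite game of the same type attains.

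For finite electorates, anonymity under a group is studied by \citet{bg} and \citet{bhjty}, among others. \citet{fey} studies May's axioms for an infinite electorate, without a computability requirement. The examples below rest on the failure of compactness for recursive sets \citep{kleene}. In recursive combinatorics this failure typically yields a problem with solutions but no recursive solution \citep{mr,bean}. Here we apply it to the obstruction, so that it yields a possibility result.

\section{Framework}

\subsection{Simple games}

We work in the setting of \citet{km11}. The players are the elements of $N=\N=\{0,1,2,\dots\}$. A \textbf{coalition} is a recursive subset of $N$; the word ``set'' carries no such restriction. We write $\REC$ for the class of coalitions and $X^c$ for $N\setminus X$. A \textbf{game} is a function $\omega\colon\REC\to\{0,1\}$. A coalition $S$ \textbf{wins} if $\omega(S)=1$ and \textbf{loses} otherwise.

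A game is \textbf{monotonic} if every coalition that includes a winning one wins. It is \textbf{proper} if $S$ and $S^c$ never both win, \textbf{strong} if they never both lose, and \textbf{self-dual} if it is proper and strong. It is \textbf{weak} if some player (a \textbf{veto player}) lies in every winning coalition; this covers the game in which nothing wins. Weak games are proper. The strong weak games are the \textbf{dictatorial} ones, in which a coalition wins exactly when it contains a fixed player.

The \textbf{type} of a game is the list of four signs recording whether it is monotonic, proper, strong, and nonweak. Types are numbered lexicographically from $1$ $(++++)$ to $16$ $(----)$. A self-dual game has type $1$, type $2$ $(+++-)$, or type $9$ $(-+++)$. Type~2 consists of the dictatorial games.

A coalition $U$ is a \textbf{carrier} if $\omega(S)=\omega(S\cap U)$ for every coalition $S$. A game is \textbf{finite} if some finite coalition is a carrier, and \textbf{infinite} if none is. Player $i$ is a \textbf{dummy} if $\omega(S\cup\{i\})=\omega(S\setminus\{i\})$ for every coalition $S$.

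\subsection{The computability notion}

Let $\varphi_e$ be the $e$th partial recursive function and $W_e$ its domain; see \citet{soare} for recursion theory. We identify sets with their characteristic functions, and call $e$ an \textbf{index} for a coalition $S$ if $\varphi_e=S$. A game $\omega$ is \textbf{computable} if some algorithm, given any index for any coalition $S$, returns $\omega(S)$. Finite games are computable.

\subsection{The anonymity notion}

Let $G$ be a group of recursive permutations of $N$. A game $\omega$ is \textbf{$G$-anonymous} if $\omega(g(S))=\omega(S)$ for all $g\in G$ and $S\in\REC$.

\medskip
\noindent\textbf{Notation}. When all orbits of $G$ are finite, we call them \textbf{committees} and list them as $O_0,O_1,\dots$ in the order of their least members. We put $U_n=O_0\cup\dots\cup O_n$.\enspace$\|$

\begin{definition}
A group $G$ of recursive permutations is \textbf{admissible} if its orbits are finite and one can compute from $n$, as finite lists, the set $U_n$ and the restrictions to $U_n$ of the elements of $G$.
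\end{definition}

Every finitely generated group of recursive permutations with finite orbits is admissible, since both lists are obtained by closing under the generators.

Let $g$ be a permutation and let $U$ be a set with $g(U)=U$. We say that $g$ \textbf{reverses} a set $X$ \textbf{within} $U$ if $g(X\cap U)=U\setminus X$. We call $g$ a \textbf{reversal of} $U$ if all its cycles in $U$ have finite even length. We omit the mention of $U$ when $U=N$.

\begin{definition}
A set $X\subseteq N$, recursive or not, is a \textbf{deadlock} for an admissible group $G$ if for each $n$ some element of $G$ reverses $X$ within $U_n$.
\end{definition}

The element may depend on $n$. A deadlock contains exactly half of each committee.

\section{Overview of the Results}\label{s:overview}

The propositions stated here are proved in Sections~\ref{s:prelim}--\ref{s:groups}. The first explains the restriction to admissible groups.

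\begin{prop}\label{p:orbits}
Let $G$ be a group of recursive permutations.
\textup{(i)}~In a computable $G$-anonymous game, every player with an infinite orbit is a dummy. If all orbits are infinite, the game is constant.
\textup{(ii)}~If $G$ is admissible, some computable, monotonic, $G$-anonymous game has no dummies.
\end{prop}

If an admissible group contains a reversal, it has a recursive deadlock (Lemma~\ref{l:rev}). If it has a deadlock, it fixes no player. Every admissible group therefore falls in exactly one of the five cases of Table~\ref{tab}.

\begin{table}[ht]
\caption{Existence of $G$-Anonymous Self-Dual Games}\label{tab}
\begin{center}\small
\begin{tabular}{rlcccc}\hline\hline
 & & Type 2 & \multicolumn{3}{c}{Each of types 1 and 9}\\ \cline{4-6}
 & & & Finite & Infinite & Non-\\
Case & Condition on $G$ & & & computable & computable\\ \hline
I & a fixed player & yes & yes & yes & yes\\
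II & no fixed player, no deadlock & no & yes & yes & yes\\
III & a deadlock, but no recursive one & no & \emph{no} & \emph{yes} & yes\\
IV & a recursive deadlock, no reversal & no & no & \emph{no} & \emph{yes}\\
V & a reversal in $G$ & no & no & no & no\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{prop}\label{p:table}
Let $G$ be admissible. Each of the types $3$, $4$, $5$, $7$, $11$, $12$, $13$, $15$ contains finite, infinite computable, and noncomputable $G$-anonymous games. For types $1$, $2$, $9$, existence is as in Table~\ref{tab}. The other types are empty. In Cases \textup{I--III}, the infinite computable game of type~$1$ can be chosen without dummies.
\end{prop}

Among $G$-anonymous games, then, (A) fails exactly in Case~IV, and (B) fails exactly in Cases III and~IV.

\begin{prop}\label{p:two}
Each of the five cases contains an admissible group generated by two commuting permutations.
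\end{prop}

Next come the lower bounds. A group is \emph{virtually} cyclic (nilpotent) if it has a cyclic (nilpotent) subgroup of finite index.

\begin{prop}\label{p:lower}
Let $G$ be admissible.
\textup{(i)}~If $G$ is virtually cyclic, it is in neither Case \textup{III} nor Case~\textup{IV}.
\textup{(ii)}~If every committee has at most three members, $G$ is not in Case~\textup{III}.
\textup{(iii)}~The same holds if $G$ contains every transposition of two members of a committee.
\end{prop}

Part (iii) covers anonymity within subcommittees, the notion used by \citet{bg}. The following examples limit any improvement of (i) and~(ii).

\begin{prop}\label{p:sharp}
\textup{(i)}~Let $\Gamma$ be a finitely generated group. If a subgroup of finite index in $\Gamma$ maps onto $\Z^2$, then some homomorphic image of $\Gamma$ is an admissible group in Case~\textup{III}. If $\Gamma$ is virtually nilpotent, such an image exists if and only if $\Gamma$ is not virtually cyclic.

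\textup{(ii)}~Some admissible group in Case~\textup{III} has committees of sizes two and four only. (It is not finitely generated.)

\textup{(iii)}~Some single recursive permutation, which has infinite cycles, preserves a computable game of type~$1$ but no finite self-dual game.
\end{prop}

We do not classify the finitely generated groups that are covered by neither Proposition~\ref{p:lower}~(i) nor Proposition~\ref{p:sharp}~(i). The last result measures how hard it is to tell Case~III from the cases below it.

\begin{prop}\label{p:hard}
Let $G$ be given by programs for finitely many generators, with the promise that its orbits are finite. Existence of a finite self-dual $G$-anonymous game is a $\Sigma^0_1$ condition. Existence of a computable one is a $\Pi^0_3$ condition. It is $\Pi^0_3$-hard, even for two commuting generators that preserve no finite self-dual game.
\end{prop}

\section{Preliminary Results}\label{s:prelim}

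\noindent\textbf{Notation}. A \emph{string} is a finite sequence of 0's and 1's. For a set or infinite binary sequence $X$, we write $X[k]$ for its initial segment of length $k$. A \emph{tree} is a nonempty set of strings closed under taking prefixes. A \emph{path} of a tree is an infinite sequence whose initial segments all lie in the tree.\enspace$\|$
\medskip

We use two published results on games.

\begin{lemma}[{\citealp[Proposition~3]{km08a}}]\label{l:det}
If $\omega$ is computable, then for each coalition $S$ there is $k$ such that $\omega(S')=\omega(S)$ for all coalitions $S'$ with $S'[k]=S[k]$.
\end{lemma}

\begin{lemma}[{\citealp[Table~1]{km11}}]\label{l:km}
Each of the types $1$, $3$, $4$, $5$, $7$, $9$, $11$, $12$, $13$, $15$ contains a finite game, an infinite computable game, and a noncomputable game. Types $6$, $8$, $10$, $14$, $16$ are empty.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:orbits}~\textup{(i)}]
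Let $\omega$ be computable and $G$-anonymous. Let $E_m$ be the set of players $i$ such that $\omega(S\cup\{i\})\ne\omega(S)$ for some $S$ with at most $m$ members. Each $E_m$ is $G$-invariant. Every nondummy lies in some $E_m$, because Lemma~\ref{l:det} lets us truncate the coalitions witnessing that she is not a dummy.

It suffices to show that $E_m$ is finite. Suppose it has distinct members $i_0,i_1,\dots$, with witnesses $S_0,S_1,\dots$. After passing to a subsequence, the $S_j$ converge pointwise to a set $S$. This set has at most $m$ members, so it is a coalition. Take $k$ for $S$ as in Lemma~\ref{l:det}. For large $j$, both $S_j$ and $S_j\cup\{i_j\}$ begin with $S[k]$. They then have the same value, a contradiction.

If all players are dummies, all finite coalitions have the same value. By Lemma~\ref{l:det}, so do all coalitions.
\end{proof}

\begin{lemma}\label{l:rev}
Let $g$ be a permutation with finite cycles, and let $g(U)=U$.
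\textup{(i)}~The permutation $g$ reverses some set within $U$ if and only if it is a reversal of $U$. A recursive reversal reverses some coalition.
\textup{(ii)}~Let $q$ be odd. Then $g^q$ is a reversal of $U$ if and only if $g$ is. If $g$ reverses $X$ within $U$, so does $g^q$.
\textup{(iii)}~An admissible group has a deadlock if and only if it contains a reversal of $U_n$ for each $n$.
\end{lemma}

\begin{proof}
(i) A set is reversed exactly when its members and nonmembers alternate along each cycle. Given a reversal, take every second player of each cycle, starting from the least. This set is recursive if $g$ is.

(ii) A cycle of $g$ of length $l$ splits into cycles of $g^q$ of length $l/\gcd(l,q)$, which has the parity of $l$. The last assertion follows from the alternation in~(i).

(iii) Necessity follows from (i). For sufficiency, let $\mathcal X_n$ consist of the subsets of $U_n$ that some element of the group reverses within $U_n$. Each $\mathcal X_n$ is finite and nonempty, and intersection with $U_n$ maps $\mathcal X_{n+1}$ into $\mathcal X_n$. K\"onig's lemma gives a set $X$ with $X\cap U_n\in\mathcal X_n$ for all $n$.
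\end{proof}

For a partial recursive function $\psi$ with values in $\{0,1\}$, let $T_\psi$ consist of the strings $\tau$ such that $\tau(i)=\psi(i)$ whenever $i<|\tau|$ and $\psi(i)$ converges within $|\tau|$ steps. This is a recursive tree, and its paths are the total $\{0,1\}$-valued extensions of $\psi$. Let $K$ be the tree obtained from $\psi(e)=1-\varphi_e(e)$, defined when $\varphi_e(e)\in\{0,1\}$. Then \emph{$K$ has a path but no recursive path}; this is Kleene's example.

The next game is a short variant of the construction by pairs of players in \citet[Section~6.2]{km11}. We include it because we need the absence of dummies.

\begin{lemma}\label{l:nu}
There is an infinite computable game $\nu^*$ of type~$1$ without dummies.
\end{lemma}

\begin{proof}
Given a coalition $A$, examine the pairs $\{2n,2n+1\}$ for $n=0,1,\dots$ in turn. If the pair is included in $A$, stop with value $1$. If it is disjoint from $A$, stop with value $0$. Otherwise let $\sigma_n$ be the string of length $n$ with entries $A(2j)+A(0)\bmod 2$, for $j=1,\dots,n$. Stop with value $A(0)$ if $\sigma_n\notin K$, and continue if $\sigma_n\in K$.

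The procedure stops because $K$ has no recursive path, so it defines a computable game $\nu^*$. On $A$ and $A^c$ it stops at the same step with opposite values, so $\nu^*$ is self-dual. Suppose $A\subseteq A'$ and $A$ wins at step $n$. Then $A$ meets each of the pairs $0,\dots,n$. Either $A'$ agrees with $A$ on these pairs, or it includes the first pair on which they differ. In both cases $A'$ wins, so $\nu^*$ is monotonic.

Fix $n$. Since $K$ has a string of length $n$, some $A\subseteq\{0,\dots,2n+1\}$ passes steps $0,\dots,n$. This $A$ loses, but wins when the missing member of pair $n$ is added. The coalition $A\cup\{2n+2,2n+3\}$ wins, but loses when its member of pair $n$ is removed. So there are no dummies. Hence $\nu^*$ is infinite and nondictatorial. Being strong, it is nonweak.
\end{proof}

\section{Anonymous Games}\label{s:games}

Throughout this section, $G$ is admissible. We first decide when a self-dual $G$-anonymous game exists, and then obtain games of each type.

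\subsection{Self-dual games}\label{s:selfdual}

For a set $X\subseteq N$, define
\[
c_n(X)=\max_{g\in G}\ \sum_{i\in g(X\cap U_n)}2^i,\qquad c(X)=(c_0(X),c_1(X),\dots).
\]
We compare the sequences $c(X)$ lexicographically.\footnote{Breaking ties by an extreme representative of an orbit is a known device for finite electorates; see for instance \citet{xia}. Part~(i) of Lemma~\ref{l:crit} is Isbell's criterion combined with compactness.} Three properties are immediate:
\begin{enumerate}
\item[(a)] $c(g(X))=c(X)$ for all $g\in G$.
\item[(b)] If $X\subsetneq Y$, then $c(X)<c(Y)$. Indeed $c_n(X)\le c_n(Y)$ for all $n$, strictly once $U_n$ meets $Y\setminus X$.
\item[(c)] $c_n(X)=c_n(X^c)$ if and only if some $g\in G$ reverses $X$ within $U_n$. This holds because the sum of the $2^i$ over a finite set determines the set.
\end{enumerate}
In particular, $X$ is a deadlock if and only if $c(X)=c(X^c)$.

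\begin{lemma}\label{l:crit}
\textup{(i)}~A finite self-dual $G$-anonymous game exists if and only if there is no deadlock.
\textup{(ii)}~A computable one exists if and only if there is no recursive deadlock.
\textup{(iii)}~A self-dual $G$-anonymous game exists if and only if $G$ contains no reversal.
In each case the game can be chosen monotonic.
\end{lemma}

\begin{proof}
($\Longrightarrow$). Let $\omega$ be $G$-anonymous. In each case we assume that the condition fails and find a coalition with the same value as its complement.

(i) Let $X$ be a deadlock and $U_n$ a carrier. Put $S=X\cap U_n$. Some $g\in G$ satisfies $g(S)=S^c\cap U_n$, so $\omega(S)=\omega(S^c)$.

(ii) Let $X$ be a recursive deadlock and $\omega$ computable. Take $k$ for the coalition $X^c$ as in Lemma~\ref{l:det}, and take $n$ with $\{0,\dots,k-1\}\subseteq U_n$. For some $g\in G$, the coalition $g(X)$ agrees with $X^c$ on $U_n$. Hence $\omega(X)=\omega(g(X))=\omega(X^c)$.

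(iii) A reversal in $G$ maps some coalition to its complement, by Lemma~\ref{l:rev}~(i).

($\Longleftarrow$). Each of the three conditions implies that $G$ contains no reversal. Define a game $\lambda$ as follows. A coalition $S$ wins if $c(S)>c(S^c)$ and loses if $c(S)<c(S^c)$. The remaining coalitions are the recursive deadlocks. They fall into classes $\{g(S):g\in G\}$, and complementation permutes these classes. It fixes none, since $G$ contains no reversal. From each complementary pair of classes, choose one to win and let the other lose.

The game $\lambda$ is self-dual, and it is $G$-anonymous by (a). If $S$ wins and $S\subsetneq S'$, then (b) gives
\[
c(S')>c(S)\ge c(S^c)>c((S')^c).
\]
So $\lambda$ is monotonic, which proves (iii).

If no deadlock is recursive, we compute $\lambda(S)$ by searching for the first $n$ with $c_n(S)\ne c_n(S^c)$. Admissibility makes each comparison effective. This proves (ii). If there is no deadlock at all, then for some $n$ the group contains no reversal of $U_n$, by Lemma~\ref{l:rev}~(iii). By (c), the search always ends by step $n$. So $U_n$ is a carrier, which proves~(i).
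\end{proof}

\subsection{Games of each type}

We let the committees act as the players of a game $\nu$, as in a compound game \citep{shapley}. The only issue is how to count a divided committee. For coalitions $A$ and $S$, put
\[
O(A)=\bigcup_{n\in A}O_n,\quad \Phi_0(S)=\{n:O_n\subseteq S\},\quad \Phi_1(S)=\{n:O_n\cap S\ne\emptyset\}.
\]
These are coalitions, and their indices can be computed from indices for $A$ and $S$. The coalition $\Phi_b(S)$ is nondecreasing in $b$ and in $S$, and does not change when $S$ is replaced by $g(S)$ for $g\in G$. Moreover,
\begin{equation}\label{e:phi}
\Phi_b(O(A))=A,\qquad \Phi_{1-b}(S^c)=\Phi_b(S)^c.
\end{equation}
Call a $G$-anonymous game $\omega$ a \textbf{lift} of $\nu$ if $\omega(O(A))=\nu(A)$ for all coalitions~$A$.

\begin{lemma}\label{l:lift}
Each of the following properties passes from $\nu$ to its lifts: being nonmonotonic, nonproper, nonstrong, nonweak, infinite, noncomputable, and without dummies.
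\end{lemma}

\begin{proof}
The map $A\mapsto O(A)$ preserves inclusion and complementation, which settles the first three. If $A$ wins in $\nu$ and omits $n$, then $O(A)$ wins in the lift and omits all of $O_n$; this settles nonweakness. If $U_n$ is a carrier of the lift, then $\{0,\dots,n\}$ is a carrier of $\nu$. An algorithm for the lift gives one for $\nu$. Finally, suppose $\nu(A)\ne\nu(A\cup\{n\})$. Adding the members of $O_n$ to $O(A)$ one at a time reveals a nondummy in $O_n$. By anonymity, no member of $O_n$ is a dummy.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:table}]
For each $\nu$ of a type other than $2$, we define a lift $\omega$ of the same type. Each formula below gives a lift by (\ref{e:phi}). In view of Lemma~\ref{l:lift}, we need only check monotonicity, properness, strongness, and weakness, where $\nu$ has them.

\begin{description}
\item[Types 3 $(++-+)$, 4 $(++--)$, 7 $(+--+)$, 12 $(-+--)$, 15 $(---+)$.]
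Let $\omega(S)=\nu(\Phi_0(S))$. This is monotonic if $\nu$ is. If $n$ is a veto player of $\nu$, the members of $O_n$ are veto players of $\omega$; so for types 4 and 12, $\omega$ is weak and hence proper. For type~3, note that $\Phi_0(S)$ and $\Phi_0(S^c)$ are disjoint. They cannot both win in a monotonic proper game, so $\omega$ is proper.

\item[Type 5 $(+-++)$.]
Let $\omega(S)=\nu(\Phi_1(S))$, a monotonic game. If $S$ loses, then $\Phi_1(S)^c=\Phi_0(S^c)$ wins in $\nu$. So does its superset $\Phi_1(S^c)$. Thus $\omega$ is strong.

\item[Types 11 $(-+-+)$, 13 $(--++)$.]
Let $\omega(S)=\nu(\Phi_1(S))$ if $O_0\subseteq S$, and $\omega(S)=\nu(\Phi_0(S))$ if $O_0\cap S=\emptyset$. If $S$ divides $O_0$, let it lose for type~11 and win for type~13. When $S$ does not divide $O_0$, the values at $S$ and $S^c$ are values of $\nu$ at complementary coalitions, by (\ref{e:phi}). So $\omega$ is proper for type~11 and strong for type~13.

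\item[Types 1 $(++++)$, 9 $(-+++)$.]
Assume that $G$ is not in Case~V. Take a monotonic game $\lambda$ from Lemma~\ref{l:crit}, finite in Cases I and II and computable in Case~III. Let $\omega(S)=\nu(\Phi_{\lambda(S)}(S))$. This is self-dual by (\ref{e:phi}), and monotonic if $\nu$ is.
\end{description}

In the first three constructions, $\omega$ is finite if $\nu$ is finite and computable if $\nu$ is computable. In the last, $\omega$ is finite if $\nu$ and $\lambda$ are both finite, and computable if both are computable. Applying the constructions to the games of Lemmas~\ref{l:km} and~\ref{l:nu}, and using Lemma~\ref{l:lift}, we obtain all the games asserted to exist outside type~2. The negative entries for types 1 and 9 follow from Lemma~\ref{l:crit}. A dictatorial game is $G$-anonymous exactly when $G$ fixes the dictator.
\end{proof}

Proposition~\ref{p:orbits}~(ii) follows as well, by taking the lift $S\mapsto\nu^*(\Phi_0(S))$.

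\section{Groups}\label{s:groups}

\subsection{A class of groups with two commuting generators}\label{s:two}

In this section, \emph{we construct for each recursive tree $T$ a group $G[T]$ whose case is determined by the paths of $T$}. For Case~III, it is not enough to make nonrecursive every reversal that is a limit of elements of the group, since a nonrecursive permutation may reverse a recursive set. Lemma~\ref{l:coset} deals with this difficulty.

\medskip
\noindent\textbf{Notation}. We write $\Z_2$ for the compact ring of $2$-adic integers, and identify an infinite binary sequence $z$ with $\sum_j z(j)2^j\in\Z_2$. For a string $\tau$, put $r(\tau)=\sum_{j<|\tau|}\tau(j)2^j$. Thus $z$ extends $\tau$ if and only if $z\equiv r(\tau)\pmod{2^{|\tau|}}$. The odd elements of $\Z_2$ are its units. Its rational elements are the fractions with odd denominator, and these are exactly the eventually periodic sequences.

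Suppose that a permutation $\alpha$ has $2$-power order on each committee. For $z\in\Z_2$, let $\alpha^z$ act as $\alpha^{r(z[k])}$ on a committee where the order is $2^k$. Then $\alpha^{z+z'}=\alpha^z\alpha^{z'}$, and the restriction of $\alpha^z$ to $U_n$ depends on only finitely many digits of $z$.\enspace$\|$

\begin{lemma}\label{l:coset}
Let $\alpha$ and $\beta$ belong to an admissible group, with $\alpha$ of $2$-power order on each committee. Suppose that $\alpha^z\beta$ reverses a coalition $X$, where $z\in\Z_2$. Then $z$ is recursive, or $\alpha^m\beta$ reverses $X$ for some $m\in\N$.
\end{lemma}

\begin{proof}
Suppose first that $\alpha^{z'}\beta$ also reverses $X$ for some $z'\ne z$. Then $\alpha^{z'-z}$ preserves $X^c$. For every $y\in\Z_2$, so does $\alpha^{(z'-z)y}$, which is a power of $\alpha^{z'-z}$ on each committee. Write $z'-z=2^ju$ with $u$ odd, and let $m=r(z[j])$. Then $m-z$ is a multiple of $z'-z$ in $\Z_2$. Hence $\alpha^m\beta(X)=\alpha^{m-z}(X^c)=X^c$.

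Suppose next that there is no such $z'$. Let $Y_n$ be the set of $y\in\Z_2$ such that $\alpha^y\beta$ reverses $X$ within $U_n$. It is a union of residue classes modulo the order of $\alpha$ on $U_n$. We can compute these classes, since $X$ is recursive. The compact sets $Y_n$ decrease to $\{z\}$. So for each $k$, some $Y_n$ lies in a single class modulo $2^k$. Searching for such an $n$ computes $z[k]$.
\end{proof}

\noindent\textbf{Construction of $G[T]$}. Let $T$ be a recursive tree. Take the following disjoint sets, and define $\alpha$ and $\beta$ on them.
\begin{enumerate}
\item[(1)] For each string $\tau\notin T$, take a copy $C_\tau$ of the integers modulo $2^{|\tau|}$. On it, let $\alpha(x)=x+1$ and $\beta(x)=x-r(\tau)$.
\item[(2)] Take infinitely many pairs. On each, let $\alpha$ be the identity and let $\beta$ exchange the two members.
\end{enumerate}
List these sets effectively, and name their elements $0,1,2,\dots$ in order. Then $\alpha$ and $\beta$ are commuting recursive permutations of $N$, and programs for them can be computed from a program for $T$. Let $G[T]$ be the group they generate. Its orbits are the sets listed, so it is admissible. It fixes no player, since the empty string belongs to $T$.

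\begin{lemma}\label{l:slope}
For $m,n\in\Z_2$, the permutation $\alpha^m\beta^n$ is a reversal if and only if $n$ is odd and $m/n$ is a path of $T$.
\end{lemma}

\begin{proof}
All its cycle lengths are powers of $2$, so it is a reversal exactly when it fixes no player. It fixes no member of a pair in (2) exactly when $n$ is odd. On $C_\tau$ it adds $m-n\,r(\tau)$. For odd $n$, it therefore fixes a member of $C_\tau$ exactly when $m/n$ extends $\tau$. The paths of $T$ are the sequences that extend no $\tau\notin T$.
\end{proof}

\begin{lemma}\label{l:tree}
\textup{(i)}~$G[T]$ has a deadlock if and only if $T$ has a path.
\textup{(ii)}~It has a recursive deadlock if and only if $T$ has a recursive path.
\textup{(iii)}~It contains a reversal if and only if $T$ has an eventually periodic path.
\end{lemma}

\begin{proof}
Part (iii) is Lemma~\ref{l:slope} for integers $m$ and $n$. We prove (i) and (ii) together.

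($\Longleftarrow$). If $z$ is a path, then $\alpha^z\beta$ is a reversal, and it is recursive if $z$ is. By Lemma~\ref{l:rev}~(i) it reverses a set $X$, which can be taken recursive if $z$ is. On each $U_k$ it agrees with an element of $G[T]$. So $X$ is a deadlock.

($\Longrightarrow$). Let $X$ be a deadlock. For each $k$, consider the pairs $(m,n)\in\Z_2^2$ such that $\alpha^m\beta^n$ reverses $X$ within $U_k$. They form a nonempty closed set, and these sets decrease with $k$. By compactness, a single $\alpha^m\beta^n$ reverses $X$. By Lemma~\ref{l:slope}, $n$ is odd and $z=m/n$ is a path. This proves~(i).

On each committee, $\alpha^z\beta$ is an odd power of $\alpha^m\beta^n$, so it too reverses $X$. Let $X$ be recursive. By Lemma~\ref{l:coset}, either $z$ is recursive or $\alpha^{m'}\beta$ is a reversal for some $m'\in\N$. In the latter case $m'$ is a recursive path, by Lemma~\ref{l:slope}.
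\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:two}]
For Case~I, let both permutations be the identity. For the others, use $G[T]$ and Lemma~\ref{l:tree} with the following trees.
\begin{enumerate}
\item[II] The tree consisting of the empty string alone.
\item[III] The tree $K$ of Section~\ref{s:prelim}.
\item[IV] The initial segments of $101001000100001\cdots$, a recursive sequence that is not eventually periodic.
\item[V] The initial segments of $000\cdots$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:hard}]
By Lemmas~\ref{l:rev} and~\ref{l:crit}, a finite game exists if and only if, for some $n$, $G$ contains no reversal of $U_n$. This is $\Sigma^0_1$. A computable game exists if and only if, for every $e$, either $\varphi_e$ is not a total $\{0,1\}$-valued function, or it describes on some $U_n$ a subset that no element of $G$ reverses within $U_n$. This is $\Pi^0_3$.

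For hardness, let $Q$ be a $\Pi^0_3$ set. We compute from $x$ a partial recursive $\{0,1\}$-valued function $\psi$ that has a total recursive $\{0,1\}$-valued extension exactly when $x\notin Q$.\footnote{This step is a standard index-set argument; compare \citet[Chapter~IV]{soare} and \citet{cr}.} The tree $T_\psi$ always has a path. By Lemmas~\ref{l:crit} and~\ref{l:tree}, $G[T_\psi]$ then preserves no finite self-dual game, and preserves a computable one exactly when $x\in Q$.

Choose a recursive $f$ such that $x\in Q$ if and only if $W_{f(x,y)}$ is finite for every $y$. Let $m(e,s)$ be the sum, over $y\le e$, of the number of elements enumerated in $W_{f(x,y)}$ by stage $s$. Let $\langle\cdot,\cdot\rangle$ be a recursive pairing function. At stage $s$, do the following for each $e\le s$, never changing a value already assigned. First put $\psi(\langle e,j\rangle)=0$ for all $j<m(e,s)$. Then let $p=\langle e,m(e,s)\rangle$, and put $\psi(p)=1-\varphi_e(p)$ if $\varphi_e(p)$ has converged to $0$ or $1$.

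If $x\in Q$, then for each $e$ the number $p$ settles at a point to which the first instruction never applies. If $\varphi_e$ is total and $\{0,1\}$-valued, it differs from $\psi$ there. If $x\notin Q$, let $y$ be least with $W_{f(x,y)}$ infinite. The domain of $\psi$ consists of all $\langle e,j\rangle$ with $e\ge y$ and finitely many other numbers. It is recursive, so $\psi$ has an extension of the required kind.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Assume that $G$ has a deadlock. For each $n$, let $g_n\in G$ be a reversal of $U_n$. This property of the sequence $(g_n)$ is kept when we pass to a subsequence, or replace terms by conjugates in $G$. By Lemma~\ref{l:rev}~(ii), it is also kept when we replace terms by odd powers or odd roots in $G$.

(i) We show that $G$ contains a reversal. Any element occurring infinitely often in the sequence is one, so we may assume $G$ infinite. Then $G$ has an infinite cyclic normal subgroup $\langle t\rangle$ of finite index. After passing to a subsequence, all the $g_n$ lie in one coset $h\langle t\rangle$. The element $h^{-1}th$ is $t^{-1}$ or $t$.

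\emph{Suppose $h^{-1}th=t^{-1}$.} Then $t^{-j}(ht^m)t^j=ht^{m+2j}$. So every $g_n$ is conjugate to $h$ or to $ht$, and one of these is a reversal.

\emph{Suppose $h$ commutes with $t$.} Identify the abelian group $\langle h,t\rangle$ with $\Z\times F$, where $F$ is finite. After taking odd powers, we have $g_n=(m_n,f_n)$ with $f_n$ of $2$-power order. Write $m_n=q_np_n$, where $q_n$ is odd and $p_n\in\{0,1,2,4,8,\dots\}$. Since $q_n$ is invertible modulo the order of $f_n$, the element $g_n$ has a $q_n$th root of the form $(p_n,f_n')$. Taking these roots and then a subsequence, we may assume that $g_n=(p_n,f)$ with $f$ fixed.

If some value of $p_n$ recurs infinitely often, we are done. Otherwise $p_n$ tends to infinity through powers of $2$. Fix $k$. For large $n\ge k$, the restriction of $(p_n,0)$ to $U_k$ has odd order, say $q$. The $q$th powers of $g_n$ and $(0,f)$ then agree on $U_k$. So $(0,f)$ is a reversal of $U_k$, by Lemma~\ref{l:rev}~(ii). As $k$ was arbitrary, $(0,f)$ is a reversal.

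(ii), (iii) Since there is a deadlock, every committee has even size. Let $X$ consist of the lower-numbered half of each committee. This set is recursive. In (ii), all committees are pairs, and $g_n$ exchanges the members of each pair in $U_n$. In (iii), a product of transpositions exchanges the two halves of each committee in $U_n$. Either way, $X$ is a deadlock.
\end{proof}

\subsection{Further examples}

We prove the three parts of Proposition~\ref{p:sharp} in turn.

\begin{proof}[Proof of \textup{(i)}]
Suppose that a subgroup of finite index in $\Gamma$ maps onto $\Z^2$. We are free to replace $\Gamma$ by a quotient.

\emph{Step 1: reduction to a lattice.} The intersection of the conjugates of that subgroup is a finitely generated normal subgroup of finite index. Its abelianization modulo torsion is $\Z^d$ for some $d\ge2$, and the kernel of its map onto $\Z^d$ is normal in $\Gamma$. Dividing by this kernel, we may assume that $\Gamma$ has a normal subgroup $\Lambda=\Z^d$ of finite index.

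Let $C$ be the centralizer of $\Lambda$. The center of $C$ has finite index, so its commutator subgroup is finite by Schur's theorem. Hence the kernel $D$ of the map from $C$ to its abelianization modulo torsion is finite. It is normal in $\Gamma$, and $C/D\cong\Z^d$. If $\gamma\in\Gamma$ centralizes $C/D$, its commutators with $\Lambda$ lie in $D\cap\Lambda$, which is trivial; so $\gamma\in C$. Replacing $\Gamma$ by $\Gamma/D$ and $\Lambda$ by $C/D$, we may assume that the finite group $F=\Gamma/\Lambda$ acts faithfully on $\Lambda$ by conjugation. We write $\Lambda$ additively.

\emph{Step 2: the action.} The vectors fixed by nonidentity elements of $F$ lie in finitely many proper subspaces. So $\Lambda$ has a basis $v,w,\dots$ with $f(v)\ne v$ for all $f\ne1$ in $F$. Choose $l\ge1$ such that $f(v)\not\equiv v\pmod{2^l}$ for all these $f$. For $z\in\Z_2$, put
\[
v_z=v+2^lzw\in\Z_2^d .
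\]
For $k\ge l$, let $\Gamma_k$ be the finite group $\Gamma/2^k\Lambda$. Call an element of $\Gamma_k$ \emph{marked} if it is the class of $f(v_{r(\tau)})$ for some $f\in F$ and some $\tau\in K$ of length $k$. Conjugates of marked elements are marked. Marked elements are nonzero modulo~$2$.

For every $k\ge l$ and every cyclic subgroup $H$ of $\Gamma_k$ that has no marked element, take the coset space $\Gamma_k/H$ as a committee \emph{of level $k$}. Let $\Gamma$ act by left multiplication. Each level has finitely many committees, and at least one, since $H$ may be trivial. Multiplication in $\Gamma$ is determined by finitely many integer matrices and vectors, so the committees and the action can be listed effectively. The image $G$ of $\Gamma$ is therefore admissible. The action of $\Lambda$ extends to $\Z_2^d$, by reduction modulo $2^k$ at level $k$.

Let $z$ be a path of $K$. The class of $v_z$ is marked at every level, so no conjugate of it lies in any of the subgroups $H$. Hence $v_z$ fixes no player. Its cycle lengths are powers of $2$, so it is a reversal. It agrees with an element of $G$ on each $U_n$, so $G$ has a deadlock.

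\emph{Step 3: the elements that fix no player.} Suppose $\gamma\in\Gamma$ fixes no player of level $k$. The cyclic subgroup $H$ that it generates in $\Gamma_k$ has a marked element $f(v_{r(\tau)})$, since otherwise the coset $H$ would be a fixed player. This element commutes with $\gamma$ in $\Gamma_k$. If $f'$ is the image of $\gamma$ in $F$, we get $f^{-1}f'f(v)\equiv v\pmod{2^l}$. Hence $f'=1$, that is, $\gamma\in\Lambda$. The marked element is a multiple of $\gamma$, and an odd multiple because it is nonzero modulo $2$. So $\gamma\equiv u\,f(v_{r(\tau)})\pmod{2^k}$ for some odd $u$.

Now let $y\in\Z_2^d$ fix no player. For each $k\ge l$, consider the triples $(u,f,z)\in\Z_2\times F\times\Z_2$ with $u$ odd, $z[k]\in K$, and $y\equiv u\,f(v_z)\pmod{2^k}$. They form a nonempty closed set, and these sets decrease with $k$. By compactness,
\begin{equation}\label{e:form}
y=u\,f(v_z)\quad\text{for some odd $u\in\Z_2$, some $f\in F$, and some path $z$ of $K$.}
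\end{equation}

\emph{Step 4: no deadlock is recursive.} Suppose $X$ is a recursive deadlock. Once $U_n$ includes all committees of level $l$, the elements of $\Gamma$ that reverse $X$ within $U_n$ lie in $\Lambda$, by Step~3. By compactness, some $y\in\Z_2^d$ reverses $X$. Write $y$ as in (\ref{e:form}). By Lemma~\ref{l:rev}~(ii), applied on each committee, $f(v_z)$ reverses $X$. So $v_z$ reverses the coalition $\gamma^{-1}(X)$, where $\gamma\in\Gamma$ represents $f$.

Apply Lemma~\ref{l:coset}, with $\alpha$ and $\beta$ the actions of $2^lw$ and $v$. The path $z$ is not recursive, so $v_m$ is a reversal for some $m\in\N$. By (\ref{e:form}), $v_m=u'f'(v_{z'})$ with $u'$ odd, $f'\in F$, and $z'$ a path of $K$. Then $u'v+2^lu'z'w=(f')^{-1}(v_m)$ lies in $\Z^d$. So $u'$ and $2^lu'z'$ are integers, and $z'$ is rational, hence recursive. This contradiction shows that $G$ is in Case~III.

\emph{Step 5: virtually nilpotent groups.} Let $\Gamma$ be any finitely generated group with a nilpotent subgroup $\Delta$ of finite index, and let $M$ be the abelianization of $\Delta$. If $M$ has rank at least two, Steps 1--4 apply. Otherwise the exterior square of $M$ is finite. The second factor of the lower central series of $\Delta$ is a quotient of it, and each later factor is a quotient of the tensor product of $M$ with the preceding factor. So the commutator subgroup of $\Delta$ is finite, and $\Gamma$ is virtually cyclic. If $\Gamma$ is virtually cyclic, so are its homomorphic images, and Proposition~\ref{p:lower}~(i) excludes Case~III.
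\end{proof}

The last two examples diagonalize directly against the recursive deadlocks, in the manner of \citet{mr} and \citet{bean}. In both, the four players in $B_e=\{8e,8e+2,8e+4,8e+6\}$ are reserved for defeating $\varphi_e$.

\begin{proof}[Proof of \textup{(ii)}]
For each $e$, take a copy $V_e$ of the noncyclic group of order four. Identify it with $B_e$, on which it acts by translation. Run all the $\varphi_e$ in parallel. Suppose we find that $\varphi_e$ is defined on $B_e$ and describes a two-element subset of it. That subset is a coset of $\{0,a_e\}$ for a unique nonzero $a_e\in V_e$. Let $b$ and $b'$ be the other nonzero elements. Use the next four unused odd numbers to name the points of $V_e/\{0,b\}$ and $V_e/\{0,b'\}$, on which $V_e$ also acts by translation. Let $V_e$ fix all other players.

This happens for infinitely many $e$, so every odd number is used. Let $G$ be the direct sum of the $V_e$. Given a player, we can compute her committee, the one $V_e$ that moves it, and the action of $V_e$ on it. So $G$ is admissible, and its committees have sizes two and four.

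If $a_e$ is never defined, let it be any nonzero element of $V_e$. In either case, $a_e$ acts on each committee moved by $V_e$ as an involution without fixed points. A finite sum of the $a_e$ is therefore a reversal of a given $U_n$. So $G$ has a deadlock.

Suppose a deadlock $X$ has index $e$. Then $X\cap B_e$ has two members, and both $0$ and $a_e$ preserve it. An element of $G$ that reverses $X$ within $B_e$ must have $b$ or $b'$ as its $e$th component. It then fixes both members of one of the two pairs attached to $B_e$. So no element reverses $X$ within a set $U_n$ that includes these three committees, a contradiction.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
Let $s_e$ be the least $s\ge1$ such that $\varphi_e$ returns $0$ or $1$ within $s$ steps on every member of $B_e$; let $s_e=\infty$ if there is none. The players are the triples $(e,j,x)$ with $e\in\N$, $j\in\{0,1,2,3\}$, $x\in\Z$, and $|x|\le s_e$. Name $(e,j,0)$ by $8e+2j$. The other triples form an infinite decidable set, and we name them by the odd numbers.

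If $s_e$ is finite, take the first partition of $\{0,1,2,3\}$ into two pairs $\{j,j'\}$ such that $\varphi_e(8e+2j)=\varphi_e(8e+2j')$ for at least one of the pairs. Define
\[
\pi(e,j,x)=\begin{cases}(e,j,x+1)&\text{if $x<s_e$,}\\ (e,j',-s_e)&\text{if $x=s_e$, where $j'$ is paired with $j$.}\end{cases}
\]
This is a recursive permutation. Its finite cycles have lengths $2(2s_e+1)$, and they can be listed effectively.

The nondummies of a finite $\pi$-invariant game form a finite $\pi$-invariant carrier $U$. Since $U$ is a union of cycles of even length, $\pi$ reverses some subset of $U$ within $U$. That subset has the same value as its complement, so the game is not self-dual.

Now let $U_n$ be the union of the first $n+1$ finite cycles listed. Define $c_n$ and $c$ as in Section~\ref{s:selfdual}, for the group generated by $\pi$. Properties (a) and (c) still hold, and (b) holds with a weak inequality. Let $S$ be a coalition with index $e$, and put $q=2s_e+1$. Some cycle of length $2q$ has two players $(e,j,0)$ and $(e,j',0)$ who are exchanged by $\pi^q$ and are both in $S$ or both outside it. If $\pi^m$ reversed $S$ within this cycle, so would its odd power $\pi^{mq}$. But on this cycle $\pi^{mq}$ is the identity or $\pi^q$, and neither reverses $S$. Hence $c(S)\ne c(S^c)$.

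Let $S$ win exactly when $c(S)>c(S^c)$. This game is computable, $\pi$-invariant, monotonic, and self-dual. It is infinite by what we showed above. It is therefore nondictatorial, and so of type~1.
\end{proof}

\end{document}
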